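# Stackelberg Max Closure without Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg max closure with limited supply, a leader prices her projects and also decides which of $k$ followers may buy each of them. We ask what this second right is worth. Suppose that each project has one copy and that ties are broken in favor of the leader. We show that giving up the right costs nothing for two followers, and a factor of exactly $k/2$ in the worst case for $k\ge 2$ followers. If the followers are served first come, first served, and the leader sees the queue before setting prices, the factor is still $k/2$ for an adversarial queue but drops to $\Theta(\sqrt k)$ for a uniformly random one. It remains $\Theta(\sqrt k)$ if she may choose the queue. With $c\le k$ copies and followers who choose simultaneously, the factor is $\Theta(k/c)$. As a side result, for $k\ge c(c+1)$ we obtain a strongly polynomial $(c+1)/k$-approximation that uses prices only. Under the Unique Games Conjecture, beating this ratio is NP-hard whenever it is below one, even with assignments.

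**Keywords:** project selection • Stackelberg games • posted prices • supermodularity

## 1. Introduction

In the max closure problem, a firm selects a most profitable set of projects subject to precedence constraints. Jungnitsch, Peis, and Schröder [11] introduced a Stackelberg version in which a leader sells some of the projects, such as machines or plots of land, to several firms.

When supply is limited, their leader has two instruments. She sets prices, and she assigns each project to a follower, so that no other follower can buy it at any price. A seller who publishes a price list often lacks the second instrument and must serve whoever pays. Her prices then have to collect revenue from the intended buyer while also keeping all other buyers away. We determine how much revenue this costs her.

### 1.1. StackMaxClosure with Limited Supply

Let $K=\{1,\dots,k\}$, $k\ge2$, be the set of followers and $R$ the set of priceable projects. Follower $i$ has a digraph $D_i=(R_i\cup B_i,A_i)$ with $R_i\subseteq R$. The sets $B_i$ are pairwise disjoint and consist of projects with fixed weights $w(v)\in\mathbb Q$. Those of positive weight are *benefit projects*.

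A *closure* is a vertex set that no arc leaves. If $(u,v)$ is an arc, we say that $u$ *requires* $v$. At prices $p:R\to\mathbb R_+$, the value of a closure $C$ is $w(C\cap B_i)-p(C\cap R)$, where $p(S)=\sum_{e\in S}p(e)$.

Every priceable project has $c$ copies, all sold at the same price. An *assignment* makes each project available to at most $c$ followers. Each follower then selects a closure of maximum value among those available to it. We write $\pi^A$ for the leader's optimal revenue over all assignments and prices. The case $c=1$ is the limited supply model of [11]. As there, ties are broken in favor of the leader unless we say otherwise.

### 1.2. Selling without Assignments

We consider two ways of selling by prices alone.

- **Simultaneous choice.** Every follower selects a closure of maximum value in its entire digraph. The outcome is *stable* if no project is selected more than $c$ times. Projects may remain unsold. We write $\pi^S$ for the optimal revenue of a stable outcome.
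- **Queue.** The leader fixes prices, after which the followers arrive in an order $\sigma$. Each selects a closure of maximum value among those not using a sold-out project. We write $\pi^\sigma$ for the optimal revenue of a leader who knows $\sigma$.

A stable outcome is a valid outcome of every queue. An outcome of a queue can be reproduced by assigning each project to its buyers. Hence
$$\pi^S\le\pi^\sigma\le\pi^A\qquad\text{for all }\sigma .$$
The *loss* of a way of selling is the supremum, over instances with $\pi^A>0$, of $\pi^A$ divided by its optimal expected revenue.

**Example 1.** There is one copy each of $e_{12},e_{13},e_{23}$. Follower $j\in\{1,2,3\}$ earns 1 from the two projects with index $j$. Follower 3 earns a further $0.4$ from having all three, so $\pi^A=1.4$.

To keep followers 1 and 2 away, the leader needs $p_{12}+p_{13}\ge1$ and $p_{12}+p_{23}\ge1$, and thus $p(R)+p_{12}\ge2$. But follower 3 buys everything only if $p(R)\le1.4$ and $p_{12}\le0.4$. Therefore $\pi^S=1$. In a queue, the leader earns $1.4$ unless follower 3 comes last.

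### 1.3. Related Literature

Building on Briest et al. [2], Jungnitsch et al. [11] show for $c=1$ that $\pi^A$ is computable in strongly polynomial time for two followers and NP-hard to compute for three. They obtain a $2/k$-approximation by serving the best pair of followers, which relies on the assignment to exclude all others. With unlimited supply, they prove APX-hardness already for two followers.

Stable outcomes are also known as envy-free outcomes (Guruswami et al. [9]). Cheung and Swamy [3] give an $O(\sqrt m\log c)$-approximation for $m$ items and single-minded buyers. They take prices from the dual of a welfare linear program with reduced supply, an idea extended by Elbassioni et al. [4] and also used here.

For general valuations, the loss of stable prices is not bounded by any function of the number of buyers. Feldman et al. [6, 7] show that with two buyers the welfare loss can be $\Omega(m)$, and $\Omega(\sqrt m)$ for submodular valuations. They also prove an $\Omega(\sqrt m)$ bound for single-minded buyers [7]. Our gadget in Section 3 refines their idea of blocking a large buyer with pairwise intersecting small ones, which already gives a loss linear in $k$. For identical items, Ezra et al. [5] show that posted prices can lose a factor $m$ in welfare under a known order, but only a factor 2 if the seller controls the order.

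Our followers have supermodular valuations. For two such buyers, the existence of market-clearing prices follows from Frank's separation theorem [8]. Our rounding is related to those of Hochbaum [10] for independent sets in $k$-colorable graphs and of Aharoni et al. [1] for covers in colored hypergraphs, where the condition $k\ge c(c+1)$ also appears. We are not aware of earlier tight bounds in terms of the number of supermodular buyers, for either way of selling.

### 1.4. Contribution

For one copy of each project, we prove the following.

| Way of selling | Loss | Theorems |
|---|---|---|
| Simultaneous choice | exactly $k/2$ | 1, 5 |
| Adversarial queue, known to the leader or not | exactly $k/2$ | 1, 5 |
| Uniformly random queue, not known | between $k/6$ and $k/2$ | 1, 5 |
| Uniformly random queue, known | between $\sqrt{k/8}$ and $\sqrt{2k}$ | 3, 6 |
| Queue chosen by the leader | between $\sqrt{k/8}$ and $\sqrt{2k}$ | 3, 6 |

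In particular, both guarantees of [11] for limited supply can be met without assignments. Moreover, seeing a random queue gives the same worst-case guarantee as choosing the queue, up to a constant factor.

For known queues, these bounds hold under any tie-breaking. For unknown queues and adversarial tie-breaking, the loss is at most $k$ (Theorem 4).

For $c\le k$ copies, the loss of simultaneous choice lies between $k/(2c)$ and $12k/c$. If $k\ge c(c+1)$, it lies between $(k-c+1)/(c+1)$ and $k/(c+1)$ (Theorems 1, 2, and 7). The last upper bound is algorithmic, and Theorem 8 gives the matching hardness result under the Unique Games Conjecture.

## 2. Pricing Algorithms for StackMaxClosure

### 2.1. Structural Properties

For $S\subseteq R$, let $g_i(S)$ be the maximum of $w(C\cap B_i)$ over closures $C$ of $D_i$ with $C\cap R\subseteq S$. The *valuation* of follower $i$ is $f_i(S)=g_i(S)-g_i(\emptyset)$. It is monotone. Because unions and intersections of closures are closures, it is also supermodular:
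$$f_i(S)+f_i(T)\le f_i(S\cup T)+f_i(S\cap T).$$

Call $S$ an *optimal set* of follower $i$ if it maximizes $f_i(S)-p(S)$ among the available sets. The priceable part of an optimal closure is an optimal set. Conversely, every optimal set consists of the priceable part of an optimal closure together with projects of price zero. No follower pays more than $f_i(S)$ for $S$, so
$$\pi^A\le W:=\max\Big\{\sum_{i\in K}f_i(S_i)\ :\ \text{each }e\in R\text{ lies in at most }c\text{ of the }S_i\Big\}.$$

**Lemma 1** (Shapley [14])**.** *Let $h$ be monotone and supermodular with $h(\emptyset)=0$, and order its ground set as $e_1,e_2,\dots$. Put $u(e_t)=h(\{e_1,\dots,e_t\})-h(\{e_1,\dots,e_{t-1}\})$. Then $u\ge0$, and $u(X)\ge h(X)$ for all $X$, with equality on every prefix.*

The next lemma extracts the full value of a set while respecting lower bounds on the prices.

**Lemma 2.** *Let $q\ge0$, and let $T$ maximize $f_i-q$ over the subsets of $T$. Then there are prices $p\ge q$ on $T$ with $p(X)\ge f_i(X)$ for all $X\subseteq T$ and $p(T)=f_i(T)$.*

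**Proof.** For $X\subseteq T$, define $h(X)=\max_{X'\subseteq X}(f_i(X')-q(X'))$. This function is monotone and vanishes on $\emptyset$. Taking unions and intersections of maximizers shows that it is supermodular. Take $u$ from Lemma 1 and set $p=q+u$. Then $p(X)\ge q(X)+h(X)\ge f_i(X)$, and both inequalities are tight for $X=T$. □

For a supply $\lambda>0$ and reserve prices $r\ge0$, consider the following linear program $\mathrm{LP}(\lambda,r)$, in which $y_i(e)=0$ for $e\in R\setminus R_i$:
$$\begin{aligned}\max\ &\sum_{i\in K}\Big(\sum_{v\in B_i}w(v)y_i(v)-\sum_{e\in R}r(e)y_i(e)\Big)\\ \text{s.t. }&y_i(u)\le y_i(v)\quad (i\in K,\ (u,v)\in A_i),\qquad 0\le y\le 1,\\ &\textstyle\sum_{i\in K}y_i(e)\le\lambda\quad(e\in R).\end{aligned}$$
Its matrix has entries in $\{0,\pm1\}$, so optimal primal and dual solutions can be found in strongly polynomial time (Tardos [15]).

**Lemma 3.** *Let $y$ be optimal, and let $q\ge0$ be optimal dual multipliers of the supply constraints. Then $\sum_iy_i(e)=\lambda$ whenever $q(e)>0$. For every $\theta\in[0,1)$, the set $C_i(\theta)=\{v:y_i(v)>\theta\}$ is a closure of maximum value in $D_i$ at prices $r+q$.*

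**Proof.** The first claim is complementary slackness. By duality, $y_i$ maximizes the value of follower $i$ at prices $r+q$ subject to the remaining constraints. Its value is therefore at least that of every closure.

On the other hand, each $C_i(\theta)$ is a closure, and $y_i=\int_0^1\mathbf 1_{C_i(\theta)}\,d\theta$. Each of these closures occurs on an interval of positive length, so each has maximum value. □

### 2.2. StackMaxClosure with Simultaneous Choice

**Theorem 1.** *If $k\ge c(c+1)$, then a stable outcome with revenue at least $\frac{c+1}{k}W\ge\frac{c+1}{k}\pi^A$ can be computed in strongly polynomial time. Its prices satisfy $p(X)\ge f_i(X)$ for all $i\in K$ and $X\subseteq R$, with equality for the set that $i$ buys.*

**Proof.** Solve $\mathrm{LP}(1/2,0)$, let $p$ be the dual multipliers, and put $x_i(e)=2y_i(e)$. Then $\sum_ix_i(e)\le1$, with equality if $p(e)>0$. By Lemma 3, the set
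$$S_i(\theta)=\{e\in R:x_i(e)>\theta\}$$
is the priceable part of an optimal closure for every $\theta\in[0,1]$.

Since $S_i(1)=\emptyset$, the empty set is optimal. Thus $f_i(X)\le p(X)$ for all $X$, with equality on optimal sets. In particular, $W\le c\,p(R)$.

Choose a uniformly random set $J$ of $c$ followers and, independently, a uniformly random $\theta\in[0,\frac1{c+1}]$. Let follower $i$ buy $S_i(\theta_i)$, where
$$\theta_i=\theta\quad(i\in J),\qquad\theta_i=1-c\theta\quad(i\notin J).$$
Because $\theta\le1-c\theta$, any $c+1$ of these thresholds sum to at least 1. A project $e$ bought by $c+1$ followers would have $\sum_ix_i(e)>1$. Hence the outcome is stable.

The threshold $\theta_i$ has density $\frac{c(c+1)}k$ on $[0,\frac1{c+1}]$ and density $\frac{(k-c)(c+1)}{kc}$ on $[\frac1{c+1},1]$. The second density is at least the first because $k-c\ge c^2$. So follower $i$ buys $e$ with probability at least $\frac{c(c+1)}kx_i(e)$, and the expected revenue is at least
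$$\frac{c(c+1)}k\,p(R)\ge\frac{c+1}k\,W .$$

To derandomize, note that only $O(k|R|)$ values of $\theta$ give different sets. For each of them, the best $J$ consists of the $c$ followers with the largest values of $p(S_i(\theta))-p(S_i(1-c\theta))$. □

**Corollary 1.** *For two followers and one copy of each project, $\pi^S=\pi^A$, and optimal stable prices can be computed in strongly polynomial time.*

For larger supply, we start from the prices of an optimal assignment.

**Theorem 2.** *For all $1\le c\le k$, we have $\pi^S\ge\frac{c}{12k}\pi^A$.*

**Proof.** By Theorem 1, we may assume $c\ge2$. Take an optimal solution with assignments, in which follower $i$ buys $S_i$ at prices $p$. Let $y,q$ be optimal for $\mathrm{LP}(\lambda,p/2)$ with $\lambda=\lceil c/2\rceil$. Post the prices $p'=p/2+q$.

Let $X\subseteq R$ be an optimal set of follower $i$ at $p'$. The optimality of $S_i$ among its subsets, supermodularity, and the optimality of $X$ give
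$$p(S_i\setminus X)\le f_i(S_i)-f_i(S_i\cap X)\le f_i(S_i\cup X)-f_i(X)\le p'(S_i\setminus X).$$
Thus $p(S_i\setminus X)/2\le q(S_i)$, and so $p(S_i)/2\le p(X)/2+q(S_i)$.

Average this inequality over $X=C_i(\theta)\cap R$ and sum over $i$. Write $p\cdot y_i=\sum_{e\in R}p(e)y_i(e)$. Since $\sum_iq\cdot y_i=\lambda q(R)$ and $c\le2\lambda$, we obtain
$$\frac{\pi^A}2\le\sum_i\frac{p\cdot y_i}2+c\,q(R)\le2\sum_ip'\cdot y_i .$$

Let the $\lfloor c/2\rfloor$ followers with the largest $p'\cdot y_i$ select $\{v:y_i(v)>0\}$. Let all others select $\{v:y_i(v)=1\}$. These closures are optimal by Lemma 3, and each priceable project is selected at most $\lfloor c/2\rfloor+\lambda=c$ times. The revenue is at least $\frac{\lfloor c/2\rfloor}k\cdot\frac{\pi^A}4\ge\frac c{12k}\pi^A$. □

### 2.3. StackMaxClosure with a Known Queue

For the rest of Section 2, let $c=1$. In a queue, a project has to be protected only from the followers ahead of its intended buyer. The following lemma turns such protection into prices.

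**Lemma 4.** *Let the followers arrive in the order $1,\dots,k$. Let $S_1,\dots,S_k\subseteq R$ be disjoint, and let $q\ge0$ satisfy*
$$f_j(S_j\cup Y)-f_j(S_j)\le q(Y)\qquad\text{for all }j\text{ and }Y\subseteq S_{j+1}\cup\dots\cup S_k.\tag{1}$$
*Fix $\eta>0$, and let $T_j$ maximize $f_j(X)-q(X)-2\eta|X|$ over $X\subseteq S_j$. Then there are prices at which, under any tie-breaking, each follower $j$ buys $T_j$ and pays*
$$f_j(T_j)-\eta|T_j|\ \ge\ \max\{0,\ f_j(S_j)-q(S_j)-2\eta|S_j|\}.$$

**Proof.** Apply Lemma 2 to each $T_j$ with the lower bounds $q(e)+2\eta$, and let $p$ be the resulting prices on $T_1\cup\dots\cup T_k$. Post $p'(e)=p(e)-\eta$ on this union and prohibitive prices elsewhere.

Suppose that every follower $i<j$ has bought $T_i$. Follower $j$ then chooses a set $X\cup Y$ with $X\subseteq T_j$ and $Y\subseteq T_{j+1}\cup\dots\cup T_k$. By supermodularity and (1),
$$f_j(X\cup Y)\le f_j(X)+f_j(S_j\cup Y)-f_j(S_j)\le p(X)+q(Y).$$
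Hence
$$f_j(X\cup Y)-p'(X\cup Y)\le\eta|X|-\eta|Y|,$$
with equality for $X=T_j$ and $Y=\emptyset$. So $T_j$ is the unique optimal set. The bound on the payment follows by comparing $T_j$ with $\emptyset$ and $S_j$ in the maximization that defines $T_j$. □

The main result of this section rests on a trade-off. If the followers value all of $R$ highly on average, then the first follower alone pays a lot. Otherwise, a typical follower has little interest in the share of a typical other follower, and many followers can be served before protection becomes too expensive.

**Theorem 3.** *If $c=1$ and $\sigma$ is uniformly random, then $\mathbb E[\pi^\sigma]\ge\pi^A/\sqrt{2k}$. This holds under any tie-breaking.*

**Proof.** Let $S_1,\dots,S_k$ be disjoint sets attaining $W$, which we may assume to be positive. Put
$$V=\frac Wk,\qquad M=\frac1k\sum_{j}f_j(R).$$
We show that the expected revenue can be made at least $V\sqrt{k/2}=W/\sqrt{2k}$.

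*Case 1: $M>V\sqrt{k/2}$.* Apply Lemma 4 with $q=0$, the set $R$ for the first follower, and empty sets for the others. The expected revenue is at least $M-2\eta|R|$, which suffices for small $\eta$.

*Case 2: $M\le V\sqrt{k/2}$.* For each $j$, apply Lemma 1 to $f_j$ and an ordering of $R$ that starts with $S_j$. The resulting vector $u_j$ does not depend on $\sigma$. It satisfies $u_j(R\setminus S_j)=f_j(R)-f_j(S_j)$ and
$$f_j(S_j\cup Y)-f_j(S_j)\le u_j(Y)\qquad\text{for all }Y\subseteq R\setminus S_j .$$
Given $\sigma$, define
$$q(e)=\sum_{j\text{ ahead of }i}u_j(e)\qquad\text{for }e\in S_i .$$
Then (1) holds for the order $\sigma$.

Let $\mu$ be the average of $u_j(S_i)$ over all ordered pairs $j\ne i$. Since the sets $S_i$ are disjoint and $M\le kV$,
$$\mu\le\frac{M-V}{k-1}\le\frac Mk\le\frac V{\sqrt{2k}} .$$
Any two fixed positions of the queue hold a uniformly random ordered pair of distinct followers. For the follower $i$ with exactly $t$ predecessors, we therefore have
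$$\mathbb E[f_i(S_i)-q(S_i)]=V-t\mu .$$
By Lemma 4, the expected revenue plus $2\eta|R|$ is at least
$$\sum_{t=0}^{k-1}V\max\Big\{0,1-\frac t{\sqrt{2k}}\Big\}>V\int_0^{\sqrt{2k}}\Big(1-\frac t{\sqrt{2k}}\Big)dt=V\sqrt{k/2},$$
where we used $\sqrt{2k}\le k$. The inequality is strict, so a small $\eta$ again suffices. □

**Remark 1.** The proof applies to all monotone supermodular valuations. It also works from any disjoint sets $S_i$, with $W$ replaced by $\sum_if_i(S_i)$. Given these sets and $\eta$, the prices are found by polynomially many max closure computations.

### 2.4. The Role of Ties

The prices of Theorem 1 leave the followers indifferent between several closures. The next result shows that the guarantee does not come from using the tie-breaking rule as a hidden assignment.

**Theorem 4.** *Let $c=1$ and $\varepsilon>0$.*

*(a) For every order, there are prices that earn at least $\frac2k\pi^A-\varepsilon$ under any tie-breaking.*

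*(b) There are prices that earn at least $\frac1k\pi^A-\varepsilon$ in every order and under any tie-breaking.*

**Proof.** (a) Let the order be $1,\dots,k$. Fix $\eta>0$, and put $\eta_j=2\eta(k-j)$ and $\tilde f_j(X)=f_j(X)+\eta_j|X|$.

These are again valuations of max closure followers. To see this, replace each priceable vertex $e$ of $D_j$ by a fixed vertex of weight zero that requires $e$. Then add, for each $e\in R$, a vertex of weight $\eta_j$ that requires only $e$.

Theorem 1 gives prices $p$ and disjoint sets $S_j$ such that $p(X)\ge\tilde f_j(X)$ for all $X$, with equality for $X=S_j$, and
$$\sum_jf_j(S_j)\ge\tfrac2kW-\eta_1|R| .$$
Set $q=0$ on $S_1$, and $q(e)=p(e)-\eta_{l-1}$ for $e\in S_l$ with $l\ge2$. Then $q\ge0$, because $p(e)\ge\tilde f_1(\{e\})\ge\eta_1$. For $Y\subseteq S_{j+1}\cup\dots\cup S_k$,
$$f_j(S_j\cup Y)-f_j(S_j)\le p(Y)-\eta_j|Y|\le q(Y),$$
so (1) holds.

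For $l\ge2$ and $X\subseteq S_l$, we have $f_l(X)-q(X)-2\eta|X|=\tilde f_l(X)-p(X)$. We may therefore take $T_l=S_l$ in Lemma 4. The revenue is at least $\sum_jf_j(S_j)-2\eta|R|$, which suffices for small $\eta$.

(b) Assume $\pi^A>0$, and take the prices $p$ from the proof of Theorem 1, so that $p(R)\ge\pi^A$. Call $X$ *tight* for $j$ if $f_j(X)=p(X)$. By supermodularity, the union $U_j$ of all such sets is tight. Since $U_j\supseteq S_j(0)$, the sets $U_j$ cover all projects of positive price.

Start with $U=\emptyset$. While some unmarked follower $j$ has $p(U_j\setminus U)<p(R)/k$, mark $j$ and add $U_j$ to $U$. At least one follower stays unmarked, since otherwise $p(R)=p(U)<p(R)$.

For $\gamma,\delta>0$, post $p(e)+\delta$ on $U$ and $(1-\gamma)p(e)+\delta$ outside $U$. If $\gamma$ and $\delta$ are small, a set that is not tight has negative utility. A tight set $X$ has utility $\gamma\,p(X\setminus U)-\delta|X|$.

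Marked followers therefore buy nothing, and the first unmarked follower $j$ finds all projects available. If $\delta$ is small enough relative to $\gamma$, it buys a tight set maximizing $p(X\setminus U)$. It then pays at least $(1-\gamma)p(U_j\setminus U)\ge(1-\gamma)p(R)/k$. □

## 3. Lower Bounds and Complexity Results

### 3.1. The Star Gadget

Let $k\ge c+1$ and $b>1$. The gadget has a set $E$ of priceable projects, one for each $(c+1)$-element subset of $K$. The *star* $E_j$ consists of the subsets that contain $j$.

Every follower $j$ has a *small* benefit project of weight 1 that requires $E_j$. Some followers, called *owners*, also have a *large* benefit project of weight $b-1$ that requires all of $E$. Our instances are disjoint unions of such gadgets, so followers optimize in each gadget separately.

**Lemma 5.** *In a stable outcome, or an outcome of a queue, with prices $p$, the following hold in every gadget.*

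*(a) At most $c$ followers select a benefit project. If no large project is selected, the gadget earns at most $c$.*

*(b) If an owner selects its large project, then $p(E)\le b$. If, in addition, $t$ other followers $j$ have $p(E_j)\ge1$, then $t+1\le(c+1)b$.*

**Proof.** (a) Any $c+1$ stars have a common project, and no follower pays more than the weight of the benefit projects that it selects.

(b) The owner $i$ weakly prefers $E$ to both $\emptyset$ and $E_i$. Hence $p(E)\le b$ and $p(E\setminus E_i)\le b-1$. Every project lies in $c+1$ stars, so $t+p(E_i)\le(c+1)p(E)$. It follows that
$$t\le c\,p(E)+p(E\setminus E_i)\le(c+1)b-1.\qquad\square$$

For $c=1$, if an owner buys $E$ in a queue, then every follower $j$ ahead of it has passed up $E_j$. Each such follower therefore has $p(E_j)\ge1$.

### 3.2. StackMaxClosure with One Copy

**Theorem 5.** *Let $c=1$.*

*(a) The loss is exactly $k/2$ for simultaneous choice and for an adversarial queue, whether or not the leader knows the queue.*

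*(b) If the prices must be set before a uniformly random queue is drawn, the loss is at least $k/6$.*

**Proof.** (a) Theorem 1 gives the upper bound and settles $k=2$. For $k\ge3$, take one gadget with one owner and $1<b<k/2$. Then $\pi^A\ge b$: assign everything to the owner and put the whole price $b$ on one project of its star.

Let the owner come last in $\sigma$. If it bought $E$, Lemma 5(b) with $t=k-1$ would give $k\le2b$. Hence $\pi^S\le\pi^\sigma\le1$ by Lemma 5(a). Let $b$ tend to $k/2$.

(b) The claim is trivial for $k\le6$. Otherwise, take the same instance with $b=k/4$ and fix any prices. If the owner never buys $E$, the revenue is at most 1.

If it buys $E$ in some order, Lemma 5(b) shows that at least $k-2b=k/2$ other followers have $p(E_j)<1$. The owner can buy $E$ only when it precedes all of them, which has probability less than $2/k$. The expected revenue is thus at most $1+2b/k=3/2$. □

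We now show that Theorem 3 is tight up to a factor of 4, even for the best queue.

**Theorem 6.** *Let $c=1$. For every $k\ge3$, there is an instance in which $\pi^\sigma<\sqrt{8/k}\;\pi^A$ for every order $\sigma$.*

**Proof.** Let $s=\lceil\sqrt{2k+2}\,\rceil$, so that $3\le s\le k+1$, and let $1<b<s/2$. Take $k$ disjoint gadgets, with follower $i$ as the only owner of the $i$th. Assigning each gadget to its owner gives $\pi^A\ge kb$.

Fix an order and prices. By Lemma 5(b), an owner with $t$ predecessors can select its large project only if $t+1\le2b<s$. So at most $s-1$ gadgets earn more than 1, and each of these earns at most $b$. Therefore
$$\frac{\pi^\sigma}{\pi^A}\le\frac{(s-1)b+(k-s+1)}{kb}.$$
As $b$ tends to $s/2$, the right-hand side tends to
$$\frac1k\Big(s+\frac{2k+2}s-3\Big)\le\frac{2\sqrt{2k+2}-2}k<\sqrt{\frac8k}.\qquad\square$$

For $k=3$, the limit equals $8/9$. Thus already with three followers, choosing the queue cannot fully replace the assignment.

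### 3.3. StackMaxClosure with Several Copies

**Theorem 7.** *For $1\le c\le k$, the loss of simultaneous choice is at least $\max\{\frac{k-c+1}{c+1},\frac k{2c}\}$.*

**Proof.** If $k\le2c$, both terms are at most 1. If $k>2c$, the first term exceeds 1 and is at least the second. In this case, take one gadget with $c$ owners and $1<b<\frac{k-c+1}{c+1}$.

Assign all projects to the owners. Put the price $b$ on one project that lies in the stars of all owners, and price zero on the rest. This shows $\pi^A\ge cb$.

In a stable outcome, at least $k-c$ followers select no benefit project by Lemma 5(a), and each of them has $p(E_j)\ge1$. If an owner selected its large project, Lemma 5(b) would give $k-c+1\le(c+1)b$, a contradiction. Hence $\pi^S\le c$. Let $b$ tend to its upper limit. □

Finally, we show that assignments do not help a polynomial-time leader to beat the ratio of Theorem 1. We use the following result of Khot and Regev [12]. Assume the Unique Games Conjecture, for which a proof has recently been announced [13]. Fix $c\ge1$ and $\delta>0$. Given a hypergraph with edges of size at most $c+1$ and vertex weights $\omega$ summing to 1, it is NP-hard to distinguish between these cases:

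- (i) Some independent set has weight at least $\frac c{c+1}-\delta$.
- (ii) Every independent set has weight at most $\delta$.

For $c=1$, the reduction below combines a standard product construction for $k$-partite graphs with the reduction in [11, Theorem 7].

**Theorem 8.** *Assume the Unique Games Conjecture. For fixed $c\ge1$, $k\ge c+2$, and $0<\varepsilon\le1-\frac{c+1}k$, it is NP-hard to approximate $\pi^A$, or $\pi^S$, within a factor $\frac{c+1}k+\varepsilon$.*

**Proof.** Write each edge as a tuple $(a_0,\dots,a_c)$, repeating vertices if necessary. For each follower $i$ and vertex $a$, create a benefit project $(i,a)$ of weight $\omega(a)$ that requires a private priceable project. For each edge and each tuple of distinct followers $(i_0,\dots,i_c)$, create a shared priceable project required by $(i_0,a_0),\dots,(i_c,a_c)$. The instance has polynomial size.

In case (i), let $I$ be the independent set. Price the private project of $(i,a)$ at $\omega(a)$ if $a\in I$, and prohibitively otherwise. Make all shared projects free. It is optimal for each follower $i$ to select the projects $(i,a)$ with $a\in I$ and exactly what they require. No edge lies inside $I$, so this outcome is stable. Hence
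$$\pi^A\ge\pi^S\ge k\Big(\frac c{c+1}-\delta\Big).$$

In case (ii), consider any solution with assignments. Let $I$ be the set of vertices $a$ for which at least $c+1$ followers $i$ select $(i,a)$. If $I$ contained an edge $(a_0,\dots,a_c)$, we could greedily choose distinct followers $i_t$ that select $(i_t,a_t)$. The corresponding shared project would be sold $c+1$ times. So $I$ is independent, and
$$\pi^S\le\pi^A\le c+k\delta .$$

The ratio of the two bounds tends to $(c+1)/k$ as $\delta$ tends to zero. □

## 4. Open Problems

Three questions remain. First, our bounds for a chosen queue differ by a factor of 4. What is the right constant in front of $\sqrt k$? Second, our queue results are for one copy of each project. Is the loss for a known random queue $\Theta(\sqrt{k/c})$ with $c$ copies? Third, if the queue is unknown and both the queue and the ties are adversarial, the loss lies between $k/2$ and $k$. Is it still $k/2$?
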